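# A Gain Threshold for Realizability by Independently Recurrent Networks in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for recurrent actor-critic methods in partially observable Markov decision processes (POMDPs) assume that the $\mathcal Q$-function has finite norm in the tangent function class of an independently recurrent neural network (IndRNN). With this norm held fixed, the guarantees are best when the recurrent gain $\alpha$ is below one, and they deteriorate exponentially in the sequence length $T$ above one. We ask how large the norm is, and find that in the worst case it reverses this comparison.

Consider tanh units whose inputs consist of a constant and $p$ coordinates with $n$ levels each. If $\alpha<n^{p/(p+1)}$, the norm can be doubly exponential in $T$, already for POMDPs with $\mathcal O(T)$ states. If $\alpha>n$, it is at most singly exponential for every POMDP and every policy. For binary inputs of high dimension, the transition therefore occurs near gain 2. As a consequence, for a fixed discount factor and input alphabet, recurrent temporal difference learning with a large gain evaluates any policy to accuracy $\epsilon$ at cost $\mathrm{poly}(1/\epsilon)$, with no realizability assumption. Stable IndRNNs can require width $\exp(\epsilon^{-c})$, however they are trained.

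## 1 Introduction

Cayci and Eryilmaz (2025) gave finite-time guarantees for a recurrent natural actor-critic method for POMDPs. Its critic (Rec-TD) and actor (Rec-NPG) are IndRNNs whose recurrent weights are initialized at $\pm\alpha$. For tanh units, the analysis distinguishes an efficient regime $\alpha<1$ from a pathological regime $\alpha>1$, where exploding gradients make the width and iteration bounds exponential in $T$.

Two observations suggest that this comparison is incomplete.

**Observation 1.** The bounds are polynomial in a radius $\nu$, the norm of the $\mathcal Q$-function in a reference function class. This class depends on $\alpha$. Gains can be compared on a given POMDP only after $\nu$ has been estimated.

**Observation 2.** An IndRNN unit has $d+1$ parameters whatever the sequence length, and units do not interact. The output is thus a linear combination of members of one low-dimensional family, which must distinguish exponentially many histories. A family that depends too smoothly on its parameters can do so only through massive cancellation.

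These observations lead to three questions.

**Q₁. What does realizability cost when the gain is small?**

▷ The norm can be doubly exponential in $T$. The obstruction extends beyond the kernel regime: for arbitrary input weights, the width or the readout weights must be doubly exponential, for critics (Theorem 4.1) and for actors (Theorem 4.3).

**Q₂. Does a larger gain remove this cost, and how large must it be?**

▷ For $\alpha>n$, every bounded function of the history has norm $e^{\mathcal O(T)}$ (Theorem 5.1). For binary and one-hot inputs the condition is $\alpha>2$, whatever the size of the alphabet. The constant $n$ cannot be lowered uniformly in the input dimension (Corollary 5.2).

**Q₃. Which regime is better once both costs are counted?**

▷ In the worst case, the exploding regime is exponentially better. There, Rec-TD evaluates every policy at a cost polynomial in $1/\epsilon$, which no stable IndRNN can do (Theorem 5.5 and Corollary 5.6).

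### 1.1 Previous work

IndRNNs were introduced by Li et al. (2018). Their tangent function class was described by Cayci and Eryilmaz (2024, 2025), whose guarantees take the norm of the target as given. The neural critic bound of Huang et al. (2026), for finite windows under filter stability, similarly takes the distance to a good approximant as a parameter.

The approximation limits of stable recurrences are studied by Li et al. (2021) and Wang et al. (2023). The closest lower bound that we know is due to Ran-Milo et al. (2024): stable real diagonal *linear* recurrences can need dimension or weights exponential in $T$. Our bounds concern nonlinear units, are doubly exponential, and persist for a range of unstable gains. They combine the polynomial approximation of smooth features (cf. Belkin, 2018) with standard dimension arguments for parities (Daniely and Malach, 2020; Kamath et al., 2020; Forster, 2002). That instability can increase expressivity is a theme of Poole et al. (2016).

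Our upper bound uses the complex poles of tanh networks, an idea of Fefferman (1994) that also underlies Vlačić and Bölcskei (2020) and Grohs and Trödler (2026). We need a quantitative form of it, with a singly exponential constant for exponentially many networks of growing depth, and we know of no earlier result of this kind. Our test functions are modeled on interpolation in weighted Bergman spaces (Rochberg, 1982). Encoding words in a Cantor set is a classical device for recurrent networks (Siegelmann and Sontag, 1995).

### 1.2 Notation

The length of a word $x$ is $|x|$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the gain (or gain bound) and the input encoding. They may change between lines, and never depend on $T$ or on a word.

## 2 Preliminaries on POMDPs

A POMDP has finite state, observation and action sets $\mathbb S,\mathbb Y,\mathbb A$, rewards $|r(s,a)|\le1$, and a discount factor $\gamma\in(0,1)$. The input at time $t$ is $X_t=(Y_t,A_t)\in\mathbb X:=\mathbb Y\times\mathbb A$. We regard $\mathbb X$ as a subset of the unit ball of $\mathbb R^d$, with $q:=|\mathbb X|\ge2$.

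The history $\bar Z_t=(X_0,\dots,X_t)$ is a word over $\mathbb X$. Let $\mathbb W_T$ be the set of words of length $1,\dots,T$. For a history-dependent policy $\pi$ and a word $x$ of length $t+1$, let
$$\mathcal Q^\pi(x)=\mathbb E^\pi\Big[\sum_{k\ge t}\gamma^{k-t}r(S_k,A_k)\,\Big|\,\bar Z_t=x\Big],$$
with value zero on words of probability zero. The policy evaluation error of a function $f$ is
$$\mathcal R_T^\pi(f)=\mathbb E^\pi\sum_{t<T}\gamma^t\big(f(\bar Z_t)-\mathcal Q^\pi(\bar Z_t)\big)^2.$$

We make the following assumption throughout.

**Assumption 2.1 (Input encoding).** There are $p\ge1$, $n\ge2$, an injective linear map $\mathbf E:\mathbb R^{1+p}\to\mathbb R^d$, and a set $\Xi\subset[0,n-1]^p$ whose points are at $\ell_\infty$-distance at least 1 from each other, such that $\mathbb X=\{\mathbf E(1,\xi):\xi\in\Xi\}$.

This places no restriction on the dynamics. It holds for some $p$ and $n$ whenever the inputs have a nonzero constant coordinate, that is, whenever the units have a bias. It holds with $n=2$ for binary vectors with a constant coordinate. It also holds with $n=2$ for one-hot observations and actions: obtain $\xi$ by deleting one coordinate of each one-hot vector.

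## 3 IndRNNs and the Realizability Norm

A unit with parameter $\theta=(w,u)\in\mathbb R^{1+d}$ reads a word $x=(x_1,\dots,x_t)$ through
$$z_0=0,\qquad z_k=w\tanh z_{k-1}+\langle u,x_k\rangle,\qquad h(x;\theta)=\tanh z_t.$$
An IndRNN with units $\Theta_i=(W_{ii},U_i)$ and readout $\mathsf c\in\mathbb R^m$ computes
$$F(x;\Theta)=\frac1{\sqrt m}\sum_{i=1}^m\mathsf c_i\,h(x;\Theta_i).$$
We call $\|\mathsf c\|_1/\sqrt m$ its *readout mass*.

Let $\theta_0=(w_0,u_0)$, where $w_0$ is uniform on $\{\pm\alpha\}$ and $u_0\sim\mathcal N(0,I_d)$ is independent of it. Under the *symmetric initialization*, the first $m/2$ units are independent copies of $\theta_0$ with independent uniform signs $\mathsf c_i$. The other $m/2$ units repeat them with opposite signs, so $F(\cdot;\Theta(0))=0$. Rec-TD and Rec-NPG keep $\mathsf c$ frozen, so their readout mass is $\sqrt m$.

**Definition 3.1 (Realizability norm).** For $f:\mathbb W_T\to\mathbb R$, let $\|f\|_{\alpha,T}\in[0,\infty]$ be the infimum of $\sup_\theta\|\mathbf g(\theta)\|_2$ over measurable maps $\mathbf g:\mathbb R^{1+d}\to\mathbb R^{1+d}$ such that
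$$f(x)=\mathbb E\big\langle\nabla_\theta h(x;\theta_0),\mathbf g(\theta_0)\big\rangle\qquad\text{for all }x\in\mathbb W_T.$$
Let $\nu_T(\alpha)$ be the supremum of $\|\mathcal Q^\pi\|_{\alpha,T}$ over all POMDPs and policies with the given $\mathbb X$ and $\gamma$.

Here $\mathbf g$ is the transportation mapping of Cayci and Eryilmaz (2025). The radius in their realizability assumption satisfies $\|\nu\|_2\ge\|\mathcal Q^\pi\|_{\alpha,T}$. Because weights are shared across time, one mapping must serve words of all lengths.

## 4 Small Gains: Doubly Exponential Lower Bounds

**Theorem 4.1 (Lower bounds for the critic).** Let $\bar\alpha\ge1$ and $b>1$, and let $\pi$ be the uniformly random policy. In each case below, for every sufficiently large $T$ there is a POMDP with $2T|\mathbb Y|+1$ states for which the conclusion holds for all $\gamma$.

**(a)** If $\bar\alpha b^2<q^{1/(p+2)}$, then every IndRNN with $\max_i|W_{ii}|\le\bar\alpha$ and $\mathcal R_T^\pi(F)\le\gamma^{T-1}/4$ has readout mass at least $\exp(b^T)$.

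**(b)** If $\bar\alpha b^2<q^{1/(p+1)}$ and $0\le\alpha\le\bar\alpha$, then every $f$ with $\mathcal R_T^\pi(f)\le\gamma^{T-1}/4$ has $\|f\|_{\alpha,T}\ge\exp(b^T)$.

**Remark 4.2 (Scope).** Part (a) allows arbitrary input weights and any training method. With a frozen sign readout it gives $m\ge\exp(2b^T)$. For $\gamma=1-1/T$, it applies at the constant accuracy $1/(4e)$. The cause is not fading memory: the theorem covers gains above one, where a unit is bistable and can hold a bit indefinitely.

The actor is the softmax policy whose logit for action $a$ is the value of $F$ on the current history completed by $a$.

**Theorem 4.3 (Lower bound for the actor).** Let $|\mathbb Y|,|\mathbb A|\ge2$. For every sufficiently large $T$ there is a POMDP with $4T+1$ states with the following property. Every softmax IndRNN policy with $\max_i|W_{ii}|\le1$ whose expected discounted return is within $\frac14(\gamma/2)^T$ of the optimum has readout mass at least $\exp(2^{T/17})$.

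Both theorems are proved in Appendix A.

## 5 Large Gains: Realizability at Singly Exponential Cost

### 5.1 The Gain Threshold

The following is our main result.

**Theorem 5.1 (Universal realizability).** If $\alpha>n$, there is a constant $C$ such that
$$\|f\|_{\alpha,T}\le C^T\|f\|_\infty\qquad\text{for all }T\ge1\text{ and all }f:\mathbb W_T\to\mathbb R.$$

Together with Theorem 4.1(b), this locates the transition.

**Corollary 5.2.** Let $\Xi=\{0,\dots,n-1\}^p$, so that $q=n^p$. As $T\to\infty$,
$$\nu_T(\alpha)\ge\exp\big(e^{\Omega(T)}\big)\quad\text{if }\alpha<n^{p/(p+1)},\qquad\qquad\nu_T(\alpha)\le e^{\mathcal O(T)}\quad\text{if }\alpha>n.$$

For inputs with 20 bits, for example, the first bound holds at $\alpha=1.93$ and the second at $\alpha=2.01$.

**Remark 5.3 (Intuition behind the threshold).** Take the input weights small and regard a unit's output on the word $(\xi_1,\dots,\xi_t)$ as a function of its bias. It is a step of width about $\alpha^{-t}$. The location of the step moves with the input weights at a slope roughly proportional to $\sum_k\alpha^{-k}\xi_k$. For $\alpha>n$, this expansion determines the digits $\xi_k$ with a margin. The width then identifies the length of the word, and the slope identifies its letters. The steepness that makes gradients explode is also what separates the histories.

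### 5.2 Rec-TD without a Realizability Assumption

At finite width, Theorem 5.1 gives exact representations of all targets on a single event.

**Proposition 5.4 (Finite width).** Let $\alpha>n$. There is a constant $C_0$ such that, if $m\ge C_0^T\log(2/\delta)$, the following holds with probability at least $1-\delta$ over the symmetric initialization. For every $f:\mathbb W_T\to\mathbb R$ there is $\omega=(\omega_i)_{i\le m}$ with
$$\langle\nabla F(x;\Theta(0)),\omega\rangle=f(x)\ \text{ for all }x\in\mathbb W_T,\qquad\max_i\|\omega_i\|_2\le\frac{C_0^T\|f\|_\infty}{\sqrt m}.$$

The target may depend on the initialization. In particular, with radius $C_0^T/(1-\gamma)$, the approximation error $\varepsilon_{\mathsf{app}}$ in the Rec-NPG analysis of Cayci and Eryilmaz (2025) vanishes at every policy iterate.

Let $\Omega_{\rho,m}$ be the set of $\Theta$ with $|W_{ii}-W_{ii}(0)|\le\rho/\sqrt m$ and $\|U_i-U_i(0)\|_2\le\rho/\sqrt m$ for all $i$. At iteration $k$, Rec-TD draws an independent trajectory under $\pi$ and sets
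$$\Theta(k+1)=\mathbf{Proj}_{\Omega_{\rho,m}}\Big[\Theta(k)+\eta\sum_{t<T}\gamma^t\delta_t\nabla F(\bar Z_t;\Theta(k))\Big],$$
$$\delta_t=r(S_t,A_t)+\gamma\,\mathbb 1\{t<T-1\}\,F(\bar Z_{t+1};\Theta(k))-F(\bar Z_t;\Theta(k)).$$
The indicator is our one change to the algorithm. It avoids bootstrapping from the untrained output at time $T$.

**Theorem 5.5 (Finite-time bound for all POMDPs).** Let $\alpha>n$, $\rho=C_0^T/(1-\gamma)$ and $\eta=K^{-1/2}$. There is a constant $C$, depending also on $\gamma$, such that if $m\ge C^T\log(2/\delta)$, then with probability at least $1-\delta$ over the initialization, every POMDP and every policy satisfy
$$\frac1K\sum_{k<K}\mathbb E\,\mathcal R_T^\pi\big(F(\cdot;\Theta(k))\big)\le C^T\Big(\frac1{\sqrt K}+\frac1{\sqrt m}\Big)+\frac{2\gamma^T}{(1-\gamma)^3}.$$
The expectation is over the sampled trajectories.

**Corollary 5.6 (Separation of the regimes).** Fix $\gamma$ and $\delta$. For small $\epsilon$, let $T$ be the least integer with $4\gamma^T\le(1-\gamma)^3\epsilon$.

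- **Large gain.** If $\alpha>n$, Rec-TD attains average error at most $\epsilon$, in the sense of Theorem 5.5, on every POMDP and policy with $m,K\le\mathrm{poly}(1/\epsilon)$.
- **Small gain.** If $1\le\bar\alpha<q^{1/(p+2)}$, there is a POMDP with $\mathcal O(\log(1/\epsilon))$ states on which every IndRNN with sign readout, $\max_i|W_{ii}|\le\bar\alpha$ and $\mathcal R_T^\pi(F)\le\epsilon$ for the uniform policy has $m\ge\exp(\epsilon^{-c})$.

The exponents depend on $\gamma$, the gain and the encoding.

A lookup table over histories also has size $\mathrm{poly}(1/\epsilon)$. Thus a large-gain IndRNN is at worst polynomially larger than a table, while a stable one can be exponentially larger. The results of this section are proved in Appendix C, using tools from Appendix B.

## 6 Conclusion

The realizability norm in the analysis of recurrent actor-critic methods can dominate every other cost. In the worst case it is at least doubly exponential for small gains and at most singly exponential for large ones, and the transition lies strictly inside the unstable regime.

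Our results leave open the range $n^{p/(p+1)}\le\alpha\le n$, and we have not proved a doubly exponential upper bound for small gains. We treat only tanh units and have not optimized the base in Theorem 5.1. For the actor, a large gain removes the approximation error but does not address exploration.

## A Proofs for Section 4

In all appendices we use the identity $\tanh(a+iy)=(\sinh2a+i\sin2y)/(\cosh2a+\cos2y)$. It gives
$$\begin{aligned}
&|\operatorname{Im}\tanh(a+iy)|\le\tan|y|&&\text{if }|y|<\pi/2,\\
&|\tanh(a+iy)|\le1&&\text{if }|y|\le\pi/4,\\
&\operatorname{Re}\tanh(a+iy)\ge\tanh a,\quad|\tanh(a+iy)|\le\coth a&&\text{if }a>0.
\end{aligned}\tag{1}$$

**Lemma A.1 (Units lie near a small subspace).** Let $\mathbb X'\subset\mathbb X$ span a space of dimension at most $d'$, and let $a>\bar\alpha\ge1$. Take either $I=[-\bar\alpha,\bar\alpha]$ and $D=d'+1$, or $I=\{\pm\alpha\}\subset[-\bar\alpha,\bar\alpha]$ and $D=d'$. For all integers $T,L\ge1$ there is a space $V$ of real functions on $(\mathbb X')^T$ with
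$$\dim V\le C(L^2a^T)^D$$
and the following property. For every $\theta\in I\times\mathbb R^d$, the function $h(\cdot;\theta)$ and each coordinate of $\nabla_\theta h(\cdot;\theta)$ lie within $C^T2^{-L}$ of $V$ in the supremum norm. Here $C$ may depend on $a$.

*Proof.* Regard $h$ as a function of $w$ and the variables $\beta_e=\langle u,e\rangle$, $e\in\mathbb X'$. By the chain rule, it suffices to approximate each $H\in\{h,\partial_wh\}\cup\{\partial_{\beta_e}h:e\in\mathbb X'\}$.

**Analytic continuation.** Fix $a'\in(\bar\alpha,a)$ and $y_\star\in(0,\pi/4]$ such that $a'\tan y\le ay$ on $[0,y_\star]$. Let $\delta=ca^{-T}$ with $c$ small. On the complex $2\delta$-neighborhood of $I\times\mathbb R^{\mathbb X'}$, induction and (1) give
$$|\operatorname{Im}z_k|\le a|\operatorname{Im}z_{k-1}|+4\delta\le\frac{4\delta(a^k-1)}{a-1}\le y_\star\qquad(k\le T).$$
So $h$ is holomorphic there, with $|h|\le1$. Each term in the chain rule for $\partial_{\beta_e}h$ contains a factor $\operatorname{sech}^2z_k$ with $x_k=e$. Hence $|\partial_{\beta_e}h|\le C^Te^{-2|\operatorname{Re}\beta_e|}$. By Cauchy's estimate, on the $\delta$-neighborhood,
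$$|H|\le C^T,\qquad|\partial_{\beta_e}H|\le C^Te^{-2|\operatorname{Re}\beta_e|}.$$

**Polynomial approximation.** By the last bound, clipping every $\beta_e$ to $[-L,L]$ changes $H$ by at most $C^Te^{-2L}$. The clipped vectors $(w,\beta)$ form a set of diameter $\mathcal O(L)$ that lies in at most $2\cdot3^q$ affine spaces of dimension at most $D$. Within these spaces, cover it by $C(L/\delta)^D$ balls of radius $\delta/2$ centered in the set.

On each ball, the Taylor polynomial of $H$ of degree $L-1$ has error at most $C^T2^{-L}$, by Cauchy's estimate on complex lines. It has at most $L^D$ coefficients, each a function of the word. Let $V$ be the span of all these coefficients. ∎

**Proof of Theorem 4.1.** Given maps $\chi_0,\dots,\chi_{T-1}:\mathbb X\to\{\pm1\}$, define a POMDP with an absorbing state and states $(t,y,\varsigma)$, where $0\le t<T$, $y\in\mathbb Y$ and $\varsigma=\pm1$. State $(t,y,\varsigma)$ emits $y$. The process starts at $(0,y,1)$ with $y$ uniform.

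For $t<T-1$, action $a$ leads to $(t+1,y',\varsigma\chi_t(y,a))$ with $y'$ uniform. At $t=T-1$ it earns $\varsigma\chi_{T-1}(y,a)$ and leads to the absorbing state. All other rewards are zero. Under the uniform policy, $\bar Z_{T-1}$ is uniform on $\mathbb X^T$, and
$$\mathcal Q^\pi(x_0,\dots,x_{T-1})=f_\chi(x):=\prod_{t<T}\chi_t(x_t).$$

Let $D=p+2$ in case (a) and $D=p+1$ in case (b). Choose $\tilde b>b$ and $a>\bar\alpha$ with $a\tilde b^2<q^{1/D}$. Lemma A.1 with $L=\lfloor\tilde b^T\rfloor$ gives a space $V$ with $\dim V\le q^T/4$ for large $T$.

Let $\|\cdot\|$ be the $L^2$ norm of the uniform distribution on $\mathbb X^T$. If all values $\chi_t(e)$ are independent uniform signs, then $\mathbb E[f_\chi(x)f_\chi(x')]=\mathbb 1\{x=x'\}$. The projection of $f_\chi$ onto $V$ therefore has expected squared norm $\dim V/q^T\le1/4$. Since $\|f_\chi\|=1$, some $\chi$ satisfies $\operatorname{dist}(f_\chi,V)\ge\sqrt3/2$. Fix it.

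If $\mathcal R_T^\pi(f)\le\gamma^{T-1}/4$, then $\|f-f_\chi\|\le1/2$, so $\operatorname{dist}(f,V)\ge1/3$. Distance to $V$ is a seminorm, so Lemma A.1 also gives $\operatorname{dist}(f,V)\le RC^T2^{-L}$. Here $R$ is the readout mass of $f=F$ in (a), and $R=\|f\|_{\alpha,T}$ in (b). Thus $R\ge2^L/(3C^T)\ge\exp(b^T)$ for large $T$. ∎

**Proof of Theorem 4.3.** We use the theorem of Forster (2002): a real matrix whose entries have the strict signs $(-1)^{\langle J,y\rangle}$, for $J,y\in\{0,1\}^T$, has rank at least $2^{T/2}$.

Label two observations and two actions by $0$ and $1$. For $J\in\{0,1\}^T$, consider the POMDP that emits independent uniform bits $y_0,\dots,y_{T-1}$. Its state stores the time, the current bit and the running parity of the bits selected by $J$. Before time $T-1$, any action other than $0$ leads to an absorbing state. At time $T-1$, the action $\langle J,y\rangle\bmod2$ earns 1, and the process is absorbed whatever the action. All other rewards are zero.

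The optimal return is $\gamma^{T-1}$. A policy within $\frac14(\gamma/2)^T$ of it must earn the reward with probability at least $3/4$ for every $y$. At the last step, the logit of action $0$ minus the logit of action $1$ therefore has sign $(-1)^{\langle J,y\rangle}$ and modulus at least $\ln3>1$.

Suppose that every $J$ admits such a policy with readout mass below $\exp(2^{T/17})$. The four inputs in use span a space of dimension at most 3. Apply Lemma A.1 with $D=4$, $L=\lfloor2^{2T/33}\rfloor$ and $a>1$ close to 1. For large $T$ we have $\dim V<2^{T/2}$, and each network is within $1/2$ of $V$ in the supremum norm. Replacing the networks by their approximants preserves the signs of all logit differences. The resulting matrix has rank at most $\dim V$, which contradicts Forster's theorem. ∎

## B Complex Geometry of a Recurrent Unit

Let $\alpha>n\ge2$. Identify words with sequences $x=(\xi_1,\dots,\xi_t)$ in $\Xi$. With $w=\alpha$ and $(s,v)=\mathbf E^\top u$, a unit becomes
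$$z_0=0,\qquad z_k=\alpha\tanh z_{k-1}+s+v\cdot\xi_k,\qquad h_x(s,v)=\tanh z_t.\tag{2}$$
We allow $s\in\mathbb C$ and $v\in\mathbb C^p$. The product $v\cdot\xi$ is bilinear, and $|v|$ is the Euclidean norm.

### B.1 The Center and Scale of a Word

We first solve (2) backwards. Let $\psi(z)=\operatorname{artanh}(z/\alpha)$. Since $\alpha>2$, there are $\varepsilon,\kappa\in(0,1/2)$ such that $|\psi'|\le\kappa$ on the strip $|\operatorname{Re}z|\le3\varepsilon$. The map $\psi$ fixes $0$ and preserves the imaginary axis. On this strip, therefore,
$$|\psi(z)|\le\kappa|z|,\qquad|\operatorname{Re}\psi(z)|\le\kappa|\operatorname{Re}z|,\qquad|\operatorname{Im}\psi(z)|<\pi/2.$$
Let $\Sigma=\{|\operatorname{Re}z|<\varepsilon\}$. Choose $r_0$ so that $|v\cdot(\xi-\xi')|\le(1-2\kappa)\varepsilon$ for $|v|<r_0$ and $\xi,\xi'\in\Xi$.

For such $v$ and a prescribed value $z_t=z\in\Sigma$, consider the equations
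$$z_k=\psi\big(z_{k+1}-z_1-v\cdot(\xi_{k+1}-\xi_1)\big),\qquad1\le k<t.\tag{3}$$
Their right sides define a $2\kappa$-contraction of $\overline\Sigma^{\,t-1}$ in the supremum norm. Its unique fixed point is holomorphic in $(z,v)$, being a locally uniform limit of holomorphic iterates. Put
$$S_x(z,v)=z_1-v\cdot\xi_1.$$
At $s=S_x(z,v)$, the orbit (2) is this fixed point followed by $z_t=z$. In particular, $S_x(\cdot,v)$ is injective on $\Sigma$.

Define the *center* $\sigma_x(v)$ and the *scale* $\ell_x(v)\neq0$ by
$$S_x(\pm i\pi/2,v)=\sigma_x(v)\pm i\ell_x(v).$$
These two points are poles of $h_x(\cdot,v)$. By uniqueness, $S_x$ commutes with negation and with conjugation of $(z,v)$. Hence $\sigma_x$ is odd, $\ell_x$ is even, and both are real for real $v$.

Write $z_k^\pm$ for the orbits ending at $\pm i\pi/2$. Taking maxima over $k$ in (3) shows that they lie in
$$\mathcal C_0=\{|\operatorname{Re}z|\le\varepsilon/2,\ |z|\le\pi/2\}.$$
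If $P$ is the prefix of $x$ of length $k\ge1$, uniqueness also gives
$$\sigma_x\pm i\ell_x=S_P(z_k^\pm,v).\tag{4}$$

We use two standard forms of Koebe's theorems (Pommerenke, 1992, Chapter 1). For an injective holomorphic $S$ on $\Sigma$, all difference quotients on a fixed compact set have comparable moduli, with constants independent of $S$. Also, the image of a disc $D(z,\varrho)\subset\Sigma$ contains $D(S(z),\varrho|S'(z)|/4)$.

Let $\mathcal C$ be the closed $\varepsilon/4$-neighborhood of $\mathcal C_0$. It follows that, for some $c_0\in(0,1/2)$,
$$c|\ell_x||z-z'|\le|S_x(z,v)-S_x(z',v)|\le C|\ell_x||z-z'|\qquad(z,z'\in\mathcal C),\tag{5}$$
$$S_x\big(D(z,\varepsilon/4),v\big)\supset\overline D\big(S_x(z,v),c_0|\ell_x|\big)\qquad(z\in\mathcal C_0).\tag{6}$$

At $v=0$ and $s=i\tau$, the orbit is $z_k=iy_k(\tau)$, where $y_0=0$ and $y_k=\alpha\tan y_{k-1}+\tau$. Thus $\tau_t:=\ell_x(0)$ depends only on $t=|x|$. We have $y_t(\tau_t)=\pi/2$ and $|y_k(\tau_t)|<\pi/2$ for $k<t$. This forces $\tau_t>0$ and
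$$0<y_k(\tau_t)\le\tfrac\pi2\alpha^{k-t}\qquad(1\le k\le t).\tag{7}$$
On $[0,\tau_t]$, the functions $y_1,\dots,y_t$ are increasing and convex and vanish at $0$. For the empty word we set $\sigma_\emptyset=0$ and $\ell_\emptyset=\tau_0=\alpha\pi/2$.

**Lemma B.1 (Bounded distortion).** We have $c\tau_t\le\tau_{t+1}\le\tau_t/\alpha$. Moreover, there is $r_1>0$ such that for $|v|\le r_1$ and every prefix $P$ of $x$ with $j=|x|-|P|$,
$$|\sigma_x-\sigma_P|\le C|\ell_P|,\qquad c^j\le\Big|\frac{\ell_x}{\ell_P}\Big|\le2^{-j},\qquad\frac{\ell_x}{\ell_P}=\frac{\tau_{|x|}}{\tau_{|P|}}e^{\phi(v)},$$
where $|\phi(v)|\le Cj|v|^2$ and $|\operatorname{Im}\phi(v)|\le Cj|\operatorname{Im}v|$.

*Proof.* Let $t\ge1$ and $\tau=\tau_{t+1}$. Since $\tan(y-\tau)+\tau\le\tan y$ for $\tau\le y<\pi/2$, induction gives $y_k(\alpha\tau)\le y_{k+1}(\tau)-\tau<\pi/2$ for $k\le t$. Hence $\alpha\tau<\tau_t$. Also $\tau_1=\pi/2=\tau_0/\alpha$.

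By (4) and (5), $|\sigma_x-\sigma_P|+|\ell_x|\le C|\ell_P|$. This holds for the empty prefix too, since $z_1^\pm\in\mathcal C_0$.

Now let $j=1$. If $|x|=1$, then $\ell_x/\ell_P=1/\alpha$. If $t=|x|\ge2$, subtracting the last steps of the two orbits gives
$$i\pi=\alpha(\tanh z_{t-1}^+-\tanh z_{t-1}^-)+2i\ell_x.$$
By (3), the points $z_{t-1}^\pm$ lie in a fixed compact subset of $\{|\operatorname{Im}z|<\pi/2\}$, where $\tanh$ is Lipschitz. By (4) and (5), their distance is at most $C|\ell_x/\ell_P|$. Since $|\ell_P|\le C$, we obtain $|\ell_x/\ell_P|\ge c$.

For $j=1$, the function $\phi$ with $\phi(0)=0$ is therefore holomorphic on $|v|<r_0$ with bounded real part. The Borel–Carathéodory inequality bounds it on $|v|\le r_0/2$. It is even, and real for real $v$, so Cauchy's estimates give both bounds on $\phi$. Since $\alpha>2$, we get $|\ell_x/\ell_P|\le1/2$ for small $r_1$. The case of general $j$ follows by multiplying over successive prefixes. ∎

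### B.2 Analytic Continuation at the Scale of a Word

Define
$$G_x(\zeta,v)=h_x\big(\sigma_x(v)+\ell_x(v)\zeta,\,v\big),\qquad\mathcal D=\{0\le\operatorname{Im}\zeta\le1+|\operatorname{Re}\zeta|\}\cup\overline D(i,c_0).$$

**Lemma B.2 (A single pole).** There is $r_2\in(0,r_1]$ such that the following holds for all nonempty words $x$ and all $|v|\le r_2$. If $\zeta\in\mathcal D\setminus\{i\}$ and $|\operatorname{Im}v|\log(2+|\zeta|)\le r_2$, then $G_x$ is holomorphic near $(\zeta,v)$ and
$$|G_x(\zeta,v)|\le C\big(1+|\zeta-i|^{-1}\big).$$
At $\zeta=i$, the function $G_x(\cdot,v)$ has a simple pole whose residue has real part at least $c$.

*Proof.* Write $t=|x|$ and $s=\sigma_x+\ell_x\zeta$.

**Near the pole.** Let $|\zeta-i|\le c_0$. By (6), $s=S_x(z_t,v)$ with $z_t\in D(i\pi/2,\varepsilon/4)$. By (5), $|z_t-i\pi/2|\ge c|\zeta-i|$. This gives the bound and shows that the pole is simple.

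The residue is $\partial_zS_x(i\pi/2,v)/\ell_x(v)$. It is holomorphic in $v$, and its modulus lies in $[c,C]$ by (5). At $v=0$ it is positive, because there
$$\partial_sz_t=\sum_{k\le t}\prod_{l=k}^{t-1}\alpha\sec^2y_l(\tau_t)>0.$$
So its real part is at least $c$ for small $|v|$.

**Compact sets.** Let $\mathcal K$ be a compact subset of $\mathbb C\setminus\{iy:|y|\ge1\}$. In this step, constants may depend on $\mathcal K$. Choose $J$ with $2^{-J}|\zeta-i|\le c_0$ on $\mathcal K$. There is $\epsilon>0$ such that each $\zeta\in\mathcal K$ satisfies $|\operatorname{Im}\zeta|\le1-\epsilon$ or $|\operatorname{Re}\zeta|\ge\epsilon$.

First take $v=0$, so that $s=\tau_t\zeta$, and let $\max(1,t-J)\le k\le t$.

- If $|\operatorname{Im}\zeta|\le1-\epsilon$, then (1) and convexity give $|\operatorname{Im}z_k|\le y_k((1-\epsilon)\tau_t)\le(1-\epsilon)\pi/2$.
- If $\operatorname{Re}\zeta\ge\epsilon$, then by (1), $\operatorname{Re}z_k$ is at least the value of $z_k$ at the real point $s=\epsilon\tau_t$. That value is at least $c$. Indeed, $z_k$ increases with real $s$, we have $\tau_t\ge c\tau_k$, and by (5) a small value $c'>0$ is reached at some $s\le Cc'\tau_k$. The case $\operatorname{Re}\zeta\le-\epsilon$ is symmetric.

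In all cases, these $z_k$ stay at distance at least $c$ from the poles of $\tanh$.

Now fix $\zeta\in\mathcal K$ and vary $v$. If $t>J$, then (4) and (6), applied to the prefix of length $t-J$, show that $z_{t-J}$ is well defined and lies in $\mathcal C$ for $|v|\le r_1$. So $z_{t-J}$ and $s$ are bounded holomorphic functions of $v$, and they differ from their values at $v=0$ by at most $C|v|$. If $t\le J$, start from $z_0=0$ instead.

At most $J$ steps remain, and $\tanh$ has bounded derivative away from its poles. Hence, for small $|v|$, every remaining $z_k$ is within $C|v|$ of its value at $v=0$. Thus $G_x$ is holomorphic and bounded for $\zeta\in\mathcal K$. We have also shown that
$$\operatorname{Re}z_t\ge c\quad\text{and}\quad\operatorname{Re}s\ge-C|v|\qquad\text{if }\zeta\in\mathcal K\text{ and }\operatorname{Re}\zeta\ge1.\tag{8}$$

**Large $\zeta$.** Let $\zeta\in\mathcal D$ with $|\zeta|\ge Z_0$, where $Z_0$ is a large constant. Assume $\operatorname{Re}\zeta>0$; the other case follows in the same way with signs reversed.

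Let $P$ be the shortest nonempty prefix of $x$ with $|\ell_x\zeta/\ell_P|\ge Z_0$. By Lemma B.1, $|x|-|P|\le\log_2|\zeta|$, and so $|\arg(\ell_x/\ell_P)|\le Cr_2$. For large $Z_0$ and small $r_2$, the number
$$\zeta_P:=\frac{s-\sigma_P}{\ell_P}=\frac{\ell_x}{\ell_P}\zeta+\mathcal O(1)$$
therefore has real part at least 1.

If $|P|\ge2$, minimality gives $|\zeta_P|\le CZ_0$, so the previous step applies to $P$ at $\zeta_P$. If $|P|=1$, then $z_1=\pi\zeta_P/2$. In both cases, $\operatorname{Re}z_{|P|}\ge c'$ and $\operatorname{Re}s\ge-C|v|$ for some constant $c'>0$. Decrease $c'$ so that $\alpha\tanh c'\ge2c'$. For small $r_2$, (1) and induction give $\operatorname{Re}z_k\ge c'$ for all $k\ge|P|$. So no pole is met, and $|G_x|\le\coth c'$.

The part of $\mathcal D$ covered by neither the first nor the third step has compact closure in $\mathbb C\setminus\{iy:|y|\ge1\}$, so the second step covers it. ∎

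### B.3 Separation of Distinct Words

For distinct words $x,x'$, let $P$ be their longest common prefix, and set
$$j=|x|-|P|,\qquad j'=|x'|-|P|,\qquad N=j+j',\qquad E(v)=\frac{\sigma_{x'}(v)-\sigma_x(v)}{\ell_P(v)}.$$
Thus $N$ is the distance between $x$ and $x'$ in the tree of words. The next lemma is the only step that needs $\alpha>n$ and not merely $\alpha>2$.

**Lemma B.3 (Transversality).** There are $J_0\ge1$, $c_1>0$ and $r_3\in(0,r_2]$ with the following property. If $j=j'$ or $\min(j,j')\ge J_0$, then there is a signed coordinate vector $e$ such that
$$\operatorname{Im}E(v+i\eta e)\ge c_1\eta\qquad\text{for real }v\text{ and }\eta\ge0\text{ with }|v+i\eta e|\le r_3.$$

*Proof.* Differentiate the identities $z_t(\sigma_x\pm i\ell_x,v)=\pm i\pi/2$ at $v=0$. This gives
$$-\nabla\sigma_x(0)=\frac{\sum_{i\le t}w_i\xi_i}{\sum_{i\le t}w_i},\qquad w_i=\alpha^{1-i}\prod_{l=1}^{i-1}\cos^2y_l(\tau_t).$$
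The weights depend only on $t$ and satisfy $w_{i+1}\le w_i/\alpha$. By (7), the product of cosines is at least $c$ and equals $1-\mathcal O(\alpha^{2(i-t)})$. Consequently,
$$-\nabla\sigma_x(0)=(\alpha-1)\sum_{i\le t}\alpha^{-i}\xi_i+\mathcal O(\alpha^{-t}).\tag{9}$$

Let $k=|P|$. Choose a coordinate $l$ in which $\xi_{k+1}$ and $\xi'_{k+1}$ differ by at least 1. Later letters differ by at most $n-1$ in that coordinate. If $j=j'$, the two words have the same weights, and
$$|\partial_l(\sigma_{x'}-\sigma_x)(0)|\ge\frac{w_{k+1}}{\sum_iw_i}\Big(1-\frac{n-1}{\alpha-1}\Big)\ge c\alpha^{-k}.$$
If $\min(j,j')\ge J_0$, pad the shorter sum in (9) with zero vectors. This gives the lower bound $(\alpha-n)\alpha^{-k-1}-C\alpha^{-k-J_0}$, which is at least $c\alpha^{-k}$ for large $J_0$.

Since $\sigma_x(0)=\sigma_{x'}(0)=0$ and $\tau_k\le\tau_0\alpha^{-k}$, we have $\partial_eE(0)\ge c$ for $e=e_l$ or $e=-e_l$. By Lemma B.1, $E$ is bounded on $|v|\le r_1$. Cauchy's estimate then gives $\operatorname{Re}\partial_eE\ge c_1$ on a fixed smaller ball. Integrate from $v$, where $E$ is real, to $v+i\eta e$. ∎

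## C Proofs for Section 5

### C.1 Test Functionals for Words

For $r>0$ and an integer $M\ge2$, let $\mathcal B=[-r,r]^p$ and $\varpi(v)=\prod_{l\le p}(1-v_l^2/r^2)$. For a nonempty word $x$ and a bounded function $H$, define
$$\Lambda_xH=\int_{\mathcal B}\varpi(v)^M\int_{\mathbb R}\frac{(2i\ell_x(v))^M}{\big(s-\sigma_x(v)+i\ell_x(v)\big)^{M+1}}\,H(s,v)\,ds\,dv.$$

**Lemma C.1 (Diagonal dominance).** For every sufficiently small $r$, there are constants $c,c_2,C$, independent of $M$, such that for all sufficiently large $M$ and all nonempty words $x\ne x'$,
$$|\Lambda_xh_x|\ge cM^{-p/2},\qquad\Big(\frac{\tau_{|x'|}}{\tau_{|x|}}\Big)^{M/2}|\Lambda_xh_{x'}|\le MC^Ne^{-c_2MN}.$$

*Proof.* **Bounding the diagonal term.** For $H=h_x$, the inner integral is
$$\int_{\mathbb R}(2i)^M(\zeta+i)^{-M-1}G_x(\zeta,v)\,d\zeta.$$
Move the contour to the upper boundary of $\mathcal D$, where $|\zeta+i|\ge2+c_0/\sqrt2$ and $|G_x|\le C$. By Lemma B.2, the integral equals $\pi\operatorname{Res}_{\zeta=i}G_x+\mathcal O(e^{-cM})$. Its real part is at least $c$ for large $M$. Since $\int_{\mathcal B}\varpi^M\ge cM^{-p/2}$, the first bound follows.

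**Rescaling the off-diagonal terms.** Put $\lambda=\ell_x/\ell_P$ and $\lambda'=\ell_{x'}/\ell_P$, and let $\lambda_0,\lambda_0'$ be their values at $v=0$. Substituting $s=\sigma_{x'}+\ell_{x'}\zeta$ gives
$$\Big(\frac{\tau_{|x'|}}{\tau_{|x|}}\Big)^{M/2}\Lambda_xh_{x'}=\int_{\mathcal B}\int_\Gamma R^M\,\frac{\lambda'}{\Delta}\,G_{x'}\,d\zeta\,dv,\tag{10}$$
where
$$\Delta=\lambda'\zeta+E+i\lambda,\qquad R=\frac{2i\varpi\lambda\sqrt{\lambda_0'/\lambda_0}}{\Delta}.$$
In (10) we have also moved the contour from $\mathbb R$ to
$$\Gamma=\{a+i(1-1/M+|a|):a\in\mathbb R\}.$$
This is allowed by Lemma B.2, because for real $v$ the zero of $\Delta$ lies in the lower half-plane. On $\Gamma$ we have $|G_{x'}|\le CM$ wherever that lemma applies.

**Bounding the tails of $\Gamma$.** By Lemma B.1, $|E|+|\lambda|\le C$ and $|\lambda'|,\lambda_0\ge c^N$. So there is $C_3$, independent of $r$, such that for real $v$ and $|\zeta|\ge Z:=e^{C_3N}$,
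$$|\Delta|\ge|\lambda'\zeta|/2,\qquad|R|\le e^{-N}Z/|\zeta|.$$
This part of (10) is at most $CMe^{-MN}$ in modulus.

**Bounding the central part.** Let $\zeta\in\Gamma$ with $|\zeta|\le Z$. Suppose that a small, possibly complex, $v$ satisfies
$$|\arg\lambda|\le\pi/4,\qquad|\arg\lambda'|\le\pi/4,\qquad\operatorname{Im}E\ge0.\tag{11}$$
Then $\operatorname{Im}(\lambda'(a+i|a|))\ge0$ for real $a$, and so
$$\operatorname{Im}\Delta\ge(1-1/M)\big(\operatorname{Re}\lambda+\operatorname{Re}\lambda'+\operatorname{Im}E\big)>0.$$
In particular, $|\lambda'/\Delta|\le C$. Lemma B.1 and the inequality $\cos y\ge e^{-|y|}$ for $|y|\le\pi/4$ give $|R|\le(1-1/M)^{-1}\tilde R$, where
$$\tilde R=|\varpi|\,e^{C_4N|v|^2}\,\frac{2\sqrt{\lambda_0\lambda_0'}}{\lambda_0+\lambda_0'+\operatorname{Im}E}$$
and $C_4$ is independent of $r$.

The central part of $\Gamma$ has length at most $C^N$, and $(1-1/M)^{-M}\le4$. It therefore suffices to prove $\tilde R\le e^{-c_2N}$ on $\mathcal B$, or on a deformation of $\mathcal B$ of bounded volume.

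*Case 1: $j\ne j'$ and $\min(j,j')<J_0$.* Keep $v$ real, so that (11) holds. Here $|j-j'|\ge N/(2J_0+1)$, and Lemma B.1 gives
$$\tilde R\le\frac{e^{C_4Npr^2}}{\cosh\big(\frac12|j-j'|\log\alpha\big)}\le e^{-cN}$$
for small $r$.

*Case 2: all other pairs.* Take $e=\pm e_l$ from Lemma B.3. For fixed $\zeta$, deform the integral over $v_l$ by
$$v\mapsto v+i\eta e,\qquad\eta=\vartheta(r^2-v_l^2)/N,$$
where $\vartheta\in(0,1]$ is chosen below. The endpoints do not move. Throughout the deformation, $|\operatorname{Im}v|\le r^2/N$, while $\log(2+|\zeta|)\le CN$. For small $r$, Lemmas B.1 to B.3 therefore give (11) and holomorphy of the integrand. Cauchy's theorem justifies the deformation.

Write $\varpi_0=\varpi(v)\in(0,1]$ at an interior real point $v$. Then
$$|\varpi(v+i\eta e)|\le\varpi_0(1+4\vartheta^2r^2),\qquad\eta\ge\frac{\vartheta r^2\varpi_0}{N},\qquad|v|^2\le pr^2(1-\varpi_0).$$
The first inequality follows from $\eta\le2r\vartheta(r\pm v_l)$. The other two hold because each factor of $\varpi_0$ is at least $\varpi_0$.

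Using $\lambda_0+\lambda_0'\ge2\sqrt{\lambda_0\lambda_0'}$ and $\lambda_0\lambda_0'\le\alpha^{-N}$, we obtain at the deformed point
$$\tilde R\le\frac{e^{C_5\vartheta^2r^2}\,e^{C_5Nr^2(1-\varpi_0)}}{1/\varpi_0+A},\qquad A=c_3\vartheta r^2\alpha^{N/4},\tag{12}$$
where $c_3$ and $C_5$ are independent of $r$ and $\vartheta$. Fix $\vartheta$ so small that $e^{C_5\vartheta^2r^2}\le(1+c_3\vartheta r^2)^{1/4}$ for all $r\le1$.

We claim that, for small $r$, the second exponential in (12) is at most $(1/\varpi_0+A)^{1/2}$. If $C_5Nr^2\le1/2$, it is at most $e^{(1-\varpi_0)/2}\le\varpi_0^{-1/2}$. Otherwise $N>1/(2C_5r^2)$, which is large when $r$ is small, and
$$A\ge\frac{c_3\vartheta\alpha^{N/4}}{2C_5N}\ge\alpha^{N/8}\ge e^{2C_5Nr^2}.$$
This proves the claim. Hence $\tilde R\le(1+A)^{-1/4}$. Since $\inf_{N\ge1}N^{-1}\log(1+A)>0$ for fixed $r$, this is at most $e^{-c_2N}$. ∎

### C.2 Proof of Theorem 5.1

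Let $H=\sum_{x\in\mathbb W_T}a_xh_x$ with real coefficients. We show that, for a fixed box $\mathcal U=[-s_0,s_0]\times\mathcal B$,
$$\sum_x|a_x|\le C^T\int_{\mathcal U}|\partial_sH|.\tag{13}$$
Take $r$ small enough for Lemma C.1, and also so that $\ell_x\le\tau_t\alpha^{t/2}\le\sqrt{\tau_0\tau_t}$ on $\mathcal B$ for all words, where $t=|x|$. Take $s_0$ so large that $|s-\sigma_x|\ge2\tau_0$ whenever $|s|>s_0$ and $v\in\mathcal B$. Both choices are possible by Lemma B.1.

**Selecting a word.** Choose $x$ maximizing $|a_x|\tau_{|x|}^{-M/2}$, and let $t=|x|$. Then
$$|a_{x'}|\le|a_x|\big(\tau_{|x'|}/\tau_t\big)^{M/2}\qquad\text{for all }x'.$$
At most $(q+1)^N$ words lie at distance $N$ from $x$. For large $M$, Lemma C.1 therefore gives
$$|\Lambda_xH|\ge|a_x|\big(cM^{-p/2}-CMe^{-c_2M}\big).\tag{14}$$
Summing over lengths instead gives
$$\sum_{x'}|a_{x'}|\le C\alpha^{-M/2}(\tau_0/\tau_t)^{M/2}|a_x|.\tag{15}$$

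**Localizing the integral.** Integration by parts yields
$$\Lambda_xH=\frac1M\int_{\mathcal B}\varpi^M\int_{\mathbb R}\Big(\frac{2i\ell_x}{s-\sigma_x+i\ell_x}\Big)^M\partial_sH\,ds\,dv.$$
The kernel has modulus at most $2^M$ everywhere, and at most $(\tau_t/\tau_0)^{M/2}$ for $|s|>s_0$. Each $h_{x'}$ increases in $s$ from $-1$ to $1$, so $\int_{\mathbb R}|\partial_sH|\,ds\le2\sum_{x'}|a_{x'}|$. By (15),
$$|\Lambda_xH|\le2^M\int_{\mathcal U}|\partial_sH|+C\alpha^{-M/2}|a_x|.$$
Compare this with (14) and fix $M$ large, independently of $T$. We obtain $|a_x|\le C\int_{\mathcal U}|\partial_sH|$. Since $\tau_t\ge c^T\tau_0$, inequality (15) now gives (13).

**Final step.** By (13), the map $\partial_sH\mapsto\sum_xa_xf(x)$ is a well-defined linear functional on a subspace of $L^1(\mathcal U)$, with norm at most $C^T\|f\|_\infty$. By the Hahn–Banach theorem, there is $\varphi$ supported on $\mathcal U$ with
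$$|\varphi|\le C^T\|f\|_\infty,\qquad\int\varphi\,\partial_sh_x=f(x)\quad\text{for all }x\in\mathbb W_T.$$

Since $\mathbf E$ is injective, $\mathbf E^\top u_0$ has a Gaussian density $\mathsf p$, which is bounded below on $\mathcal U$. There is also $u_\star$ with $\mathbf E^\top u_\star=(1,0,\dots,0)$, so that $\langle\nabla_uh,u_\star\rangle=\partial_sh_x$ when $w=\alpha$. The mapping
$$\mathbf g(w,u)=2\cdot\mathbb 1\{w=\alpha\}\,\frac{\varphi(\mathbf E^\top u)}{\mathsf p(\mathbf E^\top u)}\,(0,u_\star)$$
represents $f$ and is bounded by $C^T\|f\|_\infty$. ∎

### C.3 Finite Width and Rec-TD

For $|w|\le\alpha+1$ and $x\in\mathbb W_T$, the chain rule bounds the first and second derivatives of $h(x;\theta)$ by $C^T$, uniformly in $u$.

**Proof of Proposition 5.4.** By Theorem 5.1, the indicator of each $x\in\mathbb W_T$ is represented by a mapping $\mathbf g_x$ bounded by $C^T$. Define
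$$\omega_i^x=\frac{\mathsf c_i\,\mathbf g_x(\Theta_i(0))}{\sqrt m},\qquad\mathbf A_{x'x}=\langle\nabla F(x';\Theta(0)),\omega^x\rangle.$$
Each entry of $\mathbf A$ is an average of $m/2$ independent variables bounded by $C^T$, with mean $\mathbb 1\{x=x'\}$. Also $|\mathbb W_T|\le2q^T$.

For large $C_0$, Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, all entries are within $1/(2|\mathbb W_T|)$ of their means. On this event, $\|\mathbf A^{-1}\|_{\infty\to\infty}\le2$. Take $\omega=\sum_x(\mathbf A^{-1}f)_x\,\omega^x$. ∎

**Proof of Theorem 5.5.** We use the drift argument of Cayci and Eryilmaz (2025). Let $f$ be the $\mathcal Q$-function that counts only rewards before time $T$. Then
$$\|f\|_\infty\le\frac1{1-\gamma},\qquad\mathcal R_T^\pi(f)\le\sum_{t<T}\frac{\gamma^t\gamma^{2(T-t)}}{(1-\gamma)^2}\le\frac{\gamma^T}{(1-\gamma)^3}.$$
On the event of Proposition 5.4, let $\omega$ represent $f$, and put $\bar\Theta=\Theta(0)+\omega\in\Omega_{\rho,m}$.

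Take $C$ large enough that $m\ge\rho^2$. Then $|W_{ii}|\le\alpha+1$ on $\Omega_{\rho,m}$. On this set, $\|\Theta-\bar\Theta\|_2$, $\|\nabla F\|_2$ and $|F|$ are at most $C^T$. The Hessian of $F$ is block diagonal, so its norm is at most $C^T/\sqrt m$.

Write $e_t=F(\bar Z_t;\Theta)-f(\bar Z_t)$ for $t<T$, and $e_T=0$. Taylor's theorem and the Bellman equation for $f$ give
$$\langle\nabla F(\bar Z_t;\Theta),\Theta-\bar\Theta\rangle=e_t+\mathcal O(C^T/\sqrt m),\qquad\mathbb E[\delta_t\mid\bar Z_t]=\gamma\,\mathbb E[e_{t+1}\mid\bar Z_t]-e_t.$$
Let $\mathcal E(\Theta)=\sum_{t<T}\gamma^t\mathbb Ee_t^2$. By the Cauchy–Schwarz inequality, $\sum_{t<T}\gamma^{t+1}\mathbb E[e_te_{t+1}]\le\sqrt\gamma\,\mathcal E(\Theta)$. Since projection is nonexpansive,
$$\mathbb E\|\Theta(k+1)-\bar\Theta\|_2^2\le\mathbb E\|\Theta(k)-\bar\Theta\|_2^2-2\eta(1-\sqrt\gamma)\,\mathbb E\,\mathcal E(\Theta(k))+C^T\Big(\frac\eta{\sqrt m}+\eta^2\Big).$$
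Sum over $k<K$, and use $\mathcal R_T^\pi(F(\cdot;\Theta))\le2\mathcal E(\Theta)+2\mathcal R_T^\pi(f)$. ∎

**Proof of Corollary 5.6.** Since $T=\mathcal O(\log(1/\epsilon))$, the first statement follows from Theorem 5.5.

For the second, let $T_0$ be the largest integer with $\gamma^{T_0-1}/4\ge\epsilon$. Then $T_0\le T$, so $\mathcal R_T^\pi(F)\le\epsilon$ implies $\mathcal R_{T_0}^\pi(F)\le\gamma^{T_0-1}/4$. Theorem 4.1(a) at length $T_0$ gives $m\ge\exp(2b^{T_0})\ge\exp(\epsilon^{-c})$. ∎
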